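# How Long Training Changes the Function Learned by ReLU Networks with Random First Layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heiss, Teichmann and Wutte showed that wide, $\ell_2$-regularized ReLU networks with a random first layer converge to an infinite generalized additive model (IGAM), weighted by the density $g$ of the first-layer parameters. We determine how little regularization this description tolerates. Let $d\ge2$ and let the data fill a spherical shell. The network of width $n$ converges to the interpolating IGAM if the penalty vanishes more slowly than $n^{-(d+3)/d}$, which corresponds to training times $T\ll n^{3/d}$. Beyond this threshold, and in particular after training to convergence, it has a different deterministic limit. This limit is an IGAM whose weight is $g^{(d+3)/d}$ times a capacity of the section that the kink hyperplane cuts from the data. The two limits fill the hole in the data differently. We also obtain the exact asymptotics of the training error.

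## 1. Introduction

A shallow ReLU network whose first layer is drawn at random and frozen (an RSN) is linear in its trainable weights, so one can say exactly which function it learns. Heiss, Teichmann and Wutte [2] treat a fixed amount of $\ell_2$-regularization and a large class of losses, integrals included. They show that the wide RSN converges to an IGAM. For the squared loss on a fixed finite data set, they deduce that unregularized gradient descent learns the same model with vanishing penalty.

One might expect this conclusion to persist when data are abundant. We show that it fails in every dimension $d\ge2$, locate the point at which it fails, and identify what is learned instead.

The mechanism is geometric. Suppose the data surround a hole. Every kink hyperplane through the hole also cuts through the data, where it leaves a small discretization error. At infinite width many continuations into the hole fit the data exactly, and the penalty chooses among them. At finite width, once the penalty is small enough, the discretization error makes the choice. This error turns out to be an IGAM penalty itself, with a new weight.

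### 1.1. Related Work

Function-space descriptions of wide RSNs appear in [1, 2, 3]. In each of them, the weight in the penalty depends only on the initialization. Bach [4] bounds the width that suffices for approximation at a given penalty. We use his duality between approximation and quadrature.

For Gaussian features, Jacot et al. [5] show that finite width changes the ridge parameter of the mean predictor and leaves the kernel unchanged. The closest precursor of our mechanism is the inversion bias of Niu et al. [6], in which sampled rows are reweighted according to their leverage scores. Their theorem requires logarithmic oversampling, under which the reweighting factors tend to one. We treat the opposite regime, including zero penalty.

Liu, Mao and Xu [7] bound the $L^2$ error of random ReLU features by $O((n/\log n)^{-(d+3)/(2d)})$. Mao and Xu [8] prove a lower bound of order $n^{-(d+3)/(2d)}$ on the sphere for quasi-uniform parameters, and ask about Euclidean domains. For independent parameters on balls and shells, we obtain this order together with its limiting constant.

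Our proof borrows several ideas. The emergence of a capacity resembles the "strange term" of Cioranescu and Murat [9], and we use the blow-up method of Fonseca and Müller [10]. The removal of the logarithm in Lemma A.7 follows Krieg and Sonnleitner [11]. The frequency cones are those of limited-data tomography [12].

### 1.2. Preliminaries

Let $d\ge2$ and let $B\subset\mathbb R^d$ be the open unit ball. The data fill $A=\{\rho<|x|<1\}$, where $0<\rho<1$. We also allow $\rho=0$, and then set $A=B$. Put
$$q=\frac{d+3}{2},\qquad \gamma=\frac{d+3}{d}.$$
For a target $y\in H^q(B)$ the loss is
$$L(f)=\int_A|f-y|^2\,dx .$$
It satisfies [2, Assumption 4].

#### 1.2.1. Our Contribution

- Theorem 4.1 extends the convergence in [2], for this loss, to all vanishing penalties $\lambda_n\gg n^{-\gamma}$.
- Theorem 4.2 identifies the learned function and its training error for $\lambda_n\ll n^{-\gamma}$.
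- Theorem 4.3 shows that the two limits differ, so the threshold is sharp.

### 1.3. Notation

Fix $R>1$ and let $M=S^{d-1}\times[-R,R]$. For $\theta=(s,r)$ put $\sigma_\theta(x)=\max(0,\langle s,x\rangle-r)$ and $d\theta=ds\,dr$. Hyperplanes form the manifold $\mathcal H=(S^{d-1}\times\mathbb R)/\pm$, so $\int_{\mathcal H}=\frac12\int_{S^{d-1}\times\mathbb R}$. Those meeting $B$ form $\mathcal H_1=\{|r|<1\}$. We write $\langle\omega\rangle=1+|\omega|$, and $|D_r|^q$ for the Fourier multiplier $|\tau|^q$ in the variable $r$.

Section 2 defines the two limits and Section 3 the networks. Section 4 states the theorems, and Section 5 discusses them. Proofs are in Appendix A.

## 2. Two Infinite Generalized Additive Models (IGAMs)

Let $g$ be a continuous, strictly positive probability density on $M$ with $g(-\theta)=g(\theta)$. For $a\in L^2(M)$ put $f_a=\int_Ma\,\sigma_\theta\,d\theta$. In the notation of [2], $a(s,\cdot)=\varphi_s''$.

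**Definition 2.1 (interpolating IGAM).** Let $a^g$ minimize $\int_Ma^2/g$ subject to $f_a=y$ on $A$, and put $f^g=f_{a^g}$.

This is the adapted IGAM of [2] in the limit $\lambda\downarrow0$.

The second model needs a new weight. Let $Z$ be a Poisson process of unit intensity on $\mathbb R^d$. A *field* is a random function $v(\vartheta)=F(Z-\vartheta)$, where $F$ is square integrable and possibly complex. Its spectral measure $\mu_v$ is defined by $\mathbb E\,v(\vartheta)\overline{v(0)}=\int e^{i\langle\omega,\vartheta\rangle}d\mu_v$. If $\int\langle\omega\rangle^{2q}d\mu_v<\infty$, its paths lie in $H^q_{\rm loc}$ and are continuous.

**Definition 2.2 (capacity).** For compact $S\subset\mathbb R^{d-1}$ let $\Gamma_S=\{\tau(t,1):t\in S,\ \tau\in\mathbb R\}$. A field $v$ is *admissible* for $S$ if
$$\mathbb Ev=0,\qquad v=1\text{ on }Z\text{ a.s.},\qquad \operatorname{supp}\mu_v\subset\Gamma_S,\qquad\int\langle\omega\rangle^{2q}d\mu_v<\infty .$$
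The *capacity* of $S$ is $e(S)=(2\pi)^{1-d}\inf_v\int|\omega_d|^{2q}d\mu_v$, where the infimum runs over admissible fields.

The hyperplane $(s,r)$ cuts $\bar A$ in a copy of $S_r=\{t\in\mathbb R^{d-1}:\rho^2-r^2\le|t|^2\le1-r^2\}$. On $\mathcal H_1$ define
$$g^\sharp(s,r)=(2g(s,r))^\gamma\,e(S_r).$$
By Lemma A.4, a hyperplane that misses the hole has
$$g^\sharp=c_d\left(\frac{g}{\operatorname{vol}_{d-1}(S_r)}\right)^{(d+3)/d},\qquad 0<c_d<\infty. \tag{1}$$

For $a\in L^2_{\rm loc}(\mathcal H_1)$ and $x\in B$ put $F_a(x)=\int_{S^{d-1}\times(0,1)}a\,\sigma_\theta(x)\,d\theta$. We say that $a$ *represents* $f$ on an open set $O\subset B$ if $f-F_a$ is affine on $O$.

**Definition 2.3 (homogenized IGAM).** Let $a^\sharp$ minimize $\int_{\mathcal H_1}a^2/g^\sharp$ among all $a$ that represent $y$ on $A$, and let $P^\sharp$ be the minimum. Let $f^\sharp$ be the function that $a^\sharp$ represents on $B$ and that equals $y$ on $A$.

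Both models exist and are unique (Lemma A.5). Moreover $P^\sharp>0$ unless $y$ is affine on $A$.

## 3. Randomized Shallow Neural Networks (RSNs)

**Assumption 1.** The parameters $\theta_k=(s_k,\xi_k)$ are independent with density $g$, and the network is $\mathcal{RN}_w=\sum_{k=1}^nw_k\sigma_{\theta_k}$.

This is the RSN of [2] with identity link and unit first-layer weight vectors, so $g$ is also the weight function of [2, Theorem 4.9]. We abbreviate $L(w)=L(\mathcal{RN}_w)$.

**Definition 3.1 (trained network).** For $\lambda_n>0$ let $\hat w$ be either

- the minimizer of $L(w)+n\lambda_n|w|^2$, or
- the solution at time $T_n=1/(2n\lambda_n)$ of the gradient flow $\dot w=-\nabla L(w)$ with $w(0)=0$.

For $\lambda_n=0$ let $\hat w$ be any measurably chosen minimizer of $L$, such as the limit of the flow. Put $f_n=\mathcal{RN}_{\hat w}$.

**Definition 3.2 (kink measure).** The kink measure of $f_n$ is $m_n=\sum_{k:|\xi_k|<1}\hat w_k\delta_{\theta_k}$, regarded as a measure on $\mathcal H_1$.

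## 4. Main Theorems

### 4.1. Moderate Training → Interpolating IGAM

**Theorem 4.1.** If $\lambda_n\to0$ and $n^\gamma\lambda_n\to\infty$, then for every compact $K\subset\mathbb R^d$,
$$\|f_n-f^g\|_{W^{1,\infty}(K)}\to0\quad\text{in probability.}$$

*Proof.* See Appendix A.2.

### 4.2. Long Training → Homogenized IGAM

**Theorem 4.2.** If $\lambda_n\ge0$ and $n^\gamma\lambda_n\to0$, then, in probability,
$$f_n\to f^\sharp\ \text{ in }L^2(B),\qquad m_n\to a^\sharp\ \text{ in }H^{-q}_{\rm loc}(\mathcal H_1),\qquad n^\gamma L(f_n)\to P^\sharp .$$

*Proof.* See Appendix A.3.

**Theorem 4.3 (the limits differ).** Let $\rho>0$ and let $g$ depend only on $r$. If $d$ is odd, assume that $g^\sharp/g$ is not a.e. constant on $(-\rho,\rho)$. Then $f^\sharp\ne f^g$ in $L^2(B)$ for an open dense set of targets $y\in H^q(B)$. In particular this holds for some polynomial.

*Proof.* See Appendix A.4.

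For odd $d$, the assumption excludes at most one profile of $g$ on $(-\rho,\rho)$, up to a constant factor.

**Remark 4.4 (finite data).** Replace $L$ by the empirical squared loss on $N_n$ independent uniform points of $A$, normalized to have mean $L$. If $N_n$ grows fast enough, the empirical norm and the $L^2(A)$ norm agree up to a factor $1+o_{\mathbb P}(1)$ on the span of $y,\sigma_{\theta_1},\dots,\sigma_{\theta_n}$. The proof of Theorem 4.2 uses the training method only through the inequality in its Step 1, which tolerates such a factor. The theorem therefore also holds for ordinary least squares on sufficiently large samples.

## 5. Conclusion

**Explicit regularization.** In [2, Theorem 4.9], the penalty may vanish at any rate slower than $n^{-(d+3)/d}$ for our loss. At every faster rate the conclusion fails for generic targets, even in $L^2(B)$.

**Implicit regularization.** Gradient flow passes through two different interpolants of the same data:
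$$\mathcal{RN}_{w(T)}\approx f^g\quad(n^{-1}\ll T\ll n^{3/d}),\qquad\qquad \mathcal{RN}_{w(T)}\approx f^\sharp\quad(n^{3/d}\ll T\le\infty).$$
Thus the limits of infinite width and infinite training time do not commute. This does not contradict [2], whose implicit result concerns a fixed finite data set. It shows that the result is not uniform in the data and does not extend to integral losses.

### 5.1. An Explicit Illustration

**Example 5.1.** Let $A=B$, let $g$ be constant, and let $y=F_a$ with $a=Y(s)r^2$, where $Y$ is a spherical harmonic of degree four. The kink densities of the two limits on $\mathcal H_1$ are
$$Y(s)\Big(r^2-\frac13\Big)\ \text{ for }f^g,\qquad a^\sharp=Y(s)\Big(r^2-\frac{d}{d^2+5d-3}\Big).$$
In the plane, long training replaces $1/3$ by $2/11$. The computation is in Appendix A.4.

### 5.2. Further Extensions

We have not treated the critical window $\lambda_n\asymp n^{-\gamma}$ or computed $c_d$. Theorem 4.2 makes no claim about uniform convergence of gradients or about the network outside $B$.

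## Appendix A. Proofs

### A.1. Existence and Regularity of the Two IGAMs

For compactly supported $\alpha\in L^2(\mathbb R^d)$ put $V\alpha(\theta)=\langle\alpha,\sigma_\theta\rangle=\int\alpha\sigma_\theta\,dx$. Then $\partial_r^2V\alpha$ is the Radon transform $\mathcal R\alpha$.

Call $\alpha$ *balanced* if it is orthogonal to the affine functions. In that case $V\alpha$ is a function on $\mathcal H$, and it vanishes on hyperplanes that miss the convex hull of $\operatorname{supp}\alpha$. A function $a$ represents $f$ on $O$ exactly when $\langle\alpha,f\rangle=\int_{\mathcal H}a\,V\alpha$ for all balanced $\alpha\in C_c^\infty(O)$.

The next two lemmas are standard.

**Lemma A.1 (Radon transform, see [13, Ch. II]).**

(a) For $\alpha$ supported in a fixed ball, $\|V\alpha\|_{H^q(M)}\le C\|\alpha\|_{L^2}$. Also $f_a\in H^q_{\rm loc}$ for $a\in L^2(M)$.

(b) For balanced $\alpha$, $\|\alpha\|_{L^2}^2=(2\pi)^{1-d}\||D_r|^qV\alpha\|^2_{L^2(\mathcal H)}$.

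(c) If $F\in H^q(\mathbb R^d)$ has compact support, then $-(2\pi)^{1-d}|D_r|^{d+1}\mathcal RF$ lies in $L^2(\mathcal H)$ and represents $F$ on $B$.

(d) Let $Y$ be a spherical harmonic of even degree $l$. Let $\psi\in C_c^\infty(-c,c)$ be even, with $\int r^j\psi=0$ for $j<l$. Then $Y(s)\psi(r)=\mathcal RF$ for some $F\in C_c^\infty(\{|x|<c\})$.

Parts (a)–(c) follow from the Fourier slice theorem. For the angular derivatives in (a), use $\partial_{s_i}V\alpha=-\partial_rV(x_i\alpha)$ and interpolation. Part (d) is Helgason's range theorem.

**Lemma A.2 (sampling inequality, see [14]).** There is $N_0=N_0(d)$ with the following property. Call a cube $Q$ of side $\ell$ *good* for a point set $X$ if each of its $N_0^d$ congruent subcubes meets $X$. Then
$$\sup_Q|u|\le C\big(\ell^{q-d/2}|u|_{H^q(Q)}+\max_{X\cap Q}|u|\big).$$

Here $|u|_{H^q}$ is the Sobolev–Slobodeckij seminorm. Its square is superadditive over disjoint cubes.

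The following analogue of a Blaschke product interpolates on all Poisson points, however closely they cluster.

**Lemma A.3 (product field).** Let $S\subset\mathbb R^{d-1}$ be a closed ball, and let $D$ be a closed ball in the interior of the convex cone $\Gamma_S\cap\{\omega_d\ge0\}$. Choose $u_0$ with $\hat u_0\in C_c^\infty(D)$ and $u_0(0)=1$. For a Poisson process $Z$ of intensity $\kappa\le1$, put
$$v(\vartheta)=1-\prod_{p\in Z}\big(1-u_0(\vartheta-p)\big).$$
Then $v=1$ on $Z$ and $\mathbb Ev=0$. Moreover $\operatorname{supp}\mu_v\subset\bigcup_{j\ge1}jD\subset\Gamma_S$ and $\int\langle\omega\rangle^{2q}d\mu_v\le C\kappa$.

*Proof.* Since $u_0$ is a Schwartz function, the product converges locally uniformly a.s. It vanishes on $Z$. Apply the formula $\mathbb E\prod_{p\in Z}(1+\phi(p))=\exp(\kappa\int\phi)$ and use $\int u_0=0$. This gives $\mathbb Ev=0$ and
$$\mathbb E\,v(\vartheta)\overline{v(0)}=\exp\Big(\kappa\int e^{i\langle\omega,\vartheta\rangle}d\nu\Big)-1,\qquad \nu=(2\pi)^{-d}|\hat u_0|^2d\omega .$$
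Hence $\mu_v=\sum_{j\ge1}\kappa^j\nu^{*j}/j!$, and the remaining claims follow. ∎

**Lemma A.4 (capacity).** The capacity decreases as $S$ grows, satisfies $e(\tau S)=\tau^{-(d-1)\gamma}e(S)$, and lies in $(0,\infty)$ if $S$ has interior points. Consequently (1) holds, and
$$g^\sharp\asymp(1-r^2)^{-(d-1)\gamma/2}. \tag{2}$$
All but countably many $r\in(-1,1)$ are *regular*: $e(S_r)$ is continuous at $r$, and it is the limit of $e(S)$ as shells or balls $S$ approach $S_r$ from inside or outside.

*Proof.* Monotonicity is clear, and finiteness follows from Lemma A.3. Composition with the volume-preserving map $\vartheta\mapsto\tau^{-(d-1)/d}(\tau\vartheta_1,\dots,\tau\vartheta_{d-1},\vartheta_d)$ turns fields admissible for $S$ into fields admissible for $\tau S$. This gives the scaling law.

For positivity, let $v$ be admissible. Let $\ell$ be the least integer such that the centered cube $Q_\ell$ of side $\ell$ is good for $Z$. We have $\mathbb E|v|^2_{H^q(Q_j)}\le C_Sj^d\int|\omega_d|^{2q}d\mu_v$. Lemma A.2 applied to $1-v$ gives
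$$1\le\mathbb E|1-v(0)|\le C_S\sum_j j^q\,\mathbb P(\ell=j)^{1/2}\Big(\int|\omega_d|^{2q}d\mu_v\Big)^{1/2}.$$
The series converges, so $e(S)>0$.

Finally, $E(\beta)=e(\{\beta\le|t|\le1\})$ is monotone in $\beta$, so it has at most countably many discontinuities. The ratio of the radii of $S_r$ lies in $[0,\rho]$ and is strictly decreasing in $|r|$ for $|r|<\rho$. For $|r|>\rho$ the section is a ball. Scaling now gives the remaining assertions. ∎

**Lemma A.5.** The minimizers $a^g$ and $a^\sharp$ exist and are unique. Moreover $P^\sharp$ is the infimum of $\int a^2/g^\sharp$ over those $a\in L^2(\mathcal H_1)$ that represent $y$ on $A$.

*Proof.* Extend $y$ to a compactly supported $H^q$ function. By Lemma A.1(c), some $a_0\in L^2(\mathcal H_1)$ represents $y$ on $B$; we keep this notation below. Neurons with $r<-1$ generate all affine functions on $B$, so also $y=f_a$ on $B$ for some $a\in L^2(M)$. Both constraint sets are therefore nonempty closed affine subspaces of Hilbert spaces.

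The difference $a^\sharp-a_0$ represents on $B$ a function $F$ that vanishes on $A$. By Lemma A.1(a), $F\in H^q$, so by (c) some $b'\in L^2(\mathcal H_1)$ represents $F$. Then $b=a^\sharp-a_0-b'$ represents $0$ on $B$.

For $\tau<1$, the dilate $b_\tau(s,r)=b(s,\tau r)$ lies in $L^2(\mathcal H_1)$. It also represents $0$ on $B$, because $F_{b_\tau}(x)=\tau^{-2}F_b(\tau x)$. By (2), the dilations with $\tau\in[\frac12,1)$ are uniformly bounded on $L^2(1/g^\sharp)$. Hence $a_0+b'+b_\tau\to a^\sharp$ in that space as $\tau\uparrow1$. ∎

### A.2. Proof of Theorem 4.1

Write $\|u\|_n^2=\frac1n\sum_k|u(\theta_k)|^2$. For a bounded operator $\Phi$ between Hilbert spaces,
$$\min_w\big(\|\Phi w-y\|^2+|w|^2\big)=\max_\alpha\big(2\langle\alpha,y\rangle-\|\alpha\|^2-|\Phi^*\alpha|^2\big). \tag{3}$$
At the maximizer, the common value equals $\|\alpha\|^2+|\Phi^*\alpha|^2$.

**Lemma A.6.** For every $w$ we have $L(\hat w)\le L(w)+n\lambda_n|w|^2$. If $\lambda_n>0$, then also $|\hat w|\le|w|+(L(w)/(n\lambda_n))^{1/2}$.

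*Proof.* The case $\lambda_n=0$ is trivial. Otherwise diagonalize the map $w\mapsto(n\lambda_n)^{-1/2}\mathcal{RN}_w\in L^2(A)$. On a mode with squared singular value $x$, training fits the fraction $G(x)=x/(1+x)$ or $G(x)=1-e^{-x}$ of the target. The first claim follows from $(1-G)^2\le1/(1+x)$. For the second, write $y=\mathcal{RN}_w+(y-\mathcal{RN}_w)$ and use $G\le1$ and $G^2\le x$. ∎

**Lemma A.7.** For $b\in L^2(M)$,
$$\mathbb E\min_w\big(n^\gamma\|\mathcal{RN}_w-f_b\|_{L^2(A)}^2+n|w|^2\big)\le C\|b\|_{L^2}^2 .$$

*Proof.* Let $h=n^{-1/d}$. By (3) and Lemma A.1(a), it suffices to find a random variable $X$ with $\mathbb EX^2\le C\|b\|^2$ such that
$$\Big|\int bu\Big|\le X\big(h^q\|u\|_{H^q}+\|u\|_n\big)\quad\text{for all }u\in H^q(M).$$
Since $M$ is a finite union of diffeomorphic images of the unit cube, we work on that cube and round $h$ to a power of two.

Let $E_j$ be the set of points whose smallest good dyadic cube of side at least $h$ has side $2^jh$. Let $E_\infty$ be the set of points with no such cube. For each $\theta$,
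$$\mathbb P(\theta\in E_j)\le Ce^{-c2^{jd}},\qquad \mathbb P(\theta\in E_\infty)\le Ce^{-cn}.$$
Summing Lemma A.2 over the good cubes of side $2^jh$ gives $\|u\|_{L^2(E_j)}\le C2^{jq}(h^q\|u\|_{H^q}+\|u\|_n)$. So we may take
$$X=C\sum_j2^{jq}\|b\|_{L^2(E_j)}+h^{-q}\|b\|_{L^2(E_\infty)}.\qquad∎$$

*Proof of Theorem 4.1.* Put $\phi=a^g/g$ and $w^0_k=\phi(\theta_k)/n$.

**Step 1: a small correction of $w^0$ has loss $o(\lambda_n)$.** Give $H^q(M)$ the Hilbert norm $\|u\|_*^2=\|u\|^2_{L^2}+\lambda_n\|u\|_{H^q}^2$. By Sobolev's inequality, $\sup|u|^2\le C\lambda_n^{-1/\gamma}\|u\|_*^2$.

Split the neurons into halves $I_1,I_2$. Let $b_i$ be the Riesz representative of the centered functional
$$\nu_i=\sum_{k\in I_i}w_k^0\delta_{\theta_k}-\frac{|I_i|}{n}a^g .$$
By independence, $\mathbb E\|b_i\|_*^2\le Cn^{-1}\lambda_n^{-1/\gamma}\to0$. Since $\nu_i(u)-\int b_iu=\lambda_n\langle b_i,u\rangle_{H^q}$, Lemma A.1(a) gives
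$$\Big\|\int\sigma_\theta\,d\nu_i-f_{b_i}\Big\|_{L^2(A)}\le C\lambda_n^{1/2}\|b_i\|_* .$$
Conditionally on the half $I_i$, approximate $f_{b_i}$ by the other half using Lemma A.7, and subtract the resulting weights from $w^0$. Since $n^{-\gamma}=o(\lambda_n)$, we obtain $w$ with
$$\mathbb E\big[L(w)/\lambda_n+n|w-w^0|^2\big]\to0 .$$

**Step 2: $\hat w$ is close to $w^0$.** By Lemma A.6 and the law of large numbers, $L(f_n)\to0$ in probability and $n|\hat w|^2\le\int\phi^2g+o_{\mathbb P}(1)$. For $\alpha\in L^2(A)$,
$$\sum_k\hat w_kV\alpha(\theta_k)=\langle\alpha,f_n\rangle\to\langle\alpha,y\rangle=\int\phi\,V\alpha\,g .$$
By minimality of $a^g$, the function $\phi$ lies in the $L^2$-closure of these $V\alpha$. Hence $\sum_k\hat w_k\phi(\theta_k)\to\int\phi^2g$. Expanding the square yields $n|\hat w-w^0|^2\to0$ in probability.

**Step 3: conclusion.** We have $\|f_n-\mathcal{RN}_{w^0}\|_{W^{1,\infty}(K)}\le C_K\sqrt n\,|\hat w-w^0|$. The functions $\phi(\theta)\sigma_\theta(x)$ and $\phi(\theta)s_i1_{\langle s,x\rangle>r}$, indexed by $x\in K$, form VC-subgraph classes with integrable envelopes. The uniform law of large numbers gives $\mathcal{RN}_{w^0}\to f^g$ in $W^{1,\infty}(K)$. ∎

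### A.3. Proof of Theorem 4.2

We first give the argument and then prove the lemmas it uses.

*Proof of Theorem 4.2.*

**Step 1.** Choose positive $\varepsilon_n\downarrow0$ with $\varepsilon_n\ge n^\gamma\lambda_n$. By Lemma A.6,
$$n^\gamma L(f_n)\le Y_n:=\min_w\big(n^\gamma L(w)+\varepsilon_nn|w|^2\big).$$
Lemma A.9 shows that $\limsup\mathbb EY_n\le P^\sharp$.

**Step 2.** By Lemma A.10, the pairs $(n^\gamma L(f_n),m_n)$ are tight in $\mathbb R\times H^{-q}_{\rm loc}(\mathcal H_1)$. Let $(X,m)$ be a subsequential limit in law. Fatou's lemma gives $\mathbb EX\le P^\sharp$.

**Step 3.** Lemma A.11 shows that a.s. $m\in L^2_{\rm loc}$ and $X\ge\int m^2/g^\sharp$.

**Step 4.** For balanced $\alpha\in C_c^\infty(A)$ we have $m_n(V\alpha)=\langle\alpha,f_n\rangle\to\langle\alpha,y\rangle$. So $m$ represents $y$ on $A$, and $X\ge\int m^2/g^\sharp\ge P^\sharp$. Together with Step 2 this forces $X=P^\sharp$ and $m=a^\sharp$ a.s. The limit is deterministic, so the whole sequence converges in probability.

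**Step 5.** Given $\alpha\in L^2(B\setminus A)$ of unit norm, choose a bounded $\alpha'$ from a fixed finite-dimensional subspace of $C_c^\infty(A)$ so that $\alpha+\alpha'$ is balanced. Then
$$\langle\alpha,f_n-f^\sharp\rangle=(m_n-a^\sharp)\big(V(\alpha+\alpha')\big)-\langle\alpha',f_n-y\rangle .$$
The functions $V(\alpha+\alpha')$ are bounded in $H^q$ and supported in a fixed compact subset of $\mathcal H_1$. So the right side tends to zero uniformly in $\alpha$, and $f_n\to f^\sharp$ in $L^2(B)$. ∎

**Local coordinates.** Fix $\theta_0=(s_0,r_0)\in\mathcal H_1$. Write $x=t+(r_0+z)s_0$ with $t\in s_0^\perp\cong\mathbb R^{d-1}$, and put $\bar t=(t,1)$. A hyperplane near $\theta_0$ is a graph $z=\langle\vartheta,\bar t\rangle$, and we use $\vartheta\in\mathbb R^d$ as its coordinate. With $J=(1+\vartheta_1^2+\dots+\vartheta_{d-1}^2)^{1/2}$,
$$\sigma_\theta(x)=J^{-1}\max(0,z-\langle\vartheta,\bar t\rangle),\qquad\partial_r=J\partial_{\vartheta_d},\qquad d\theta=J^{-d-1}d\vartheta .$$
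Fourier transforms below are taken in $\vartheta$.

**Coupling.** The kink hyperplanes have density $2g$ on $\mathcal H$. Let $\kappa>2g(\theta_0)$ and let $U$ be a small neighborhood of $\theta_0$. There is a Poisson process $Z_n$ of intensity $\kappa n$ on $\mathbb R^d$ that contains all $\theta_k\in U$ with probability tending to one. To construct it, extend the sample to a Poisson number of points with mean $(1+\epsilon)n$, restrict to $U$, and add independent points. If $\kappa<2g(\theta_0)$, we use mean $(1-\epsilon)n$ and thinning instead. Then $Z_n\cap U\subset\{\theta_1,\dots,\theta_n\}$ with probability tending to one.

**Lemma A.8 (frequency cones).**

(a) Let the compact set $S$ contain $S_{r_0}$ in its interior. There is a neighborhood $U$ of $\theta_0$ such that, for $\psi\in C_c^\infty(U)$, balanced $\alpha\in L^2(A)$ and every $N$,
$$|\widehat{\psi V\alpha}(\omega)|\le C_{N,\psi}\langle\omega\rangle^{-N}\|\alpha\|\qquad(\omega\notin\Gamma_S).$$

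(b) Let $S$ be a compact subset of the open section $\{t:t+r_0s_0\in A\}$. There is a neighborhood $U$ of $\theta_0$ with the following property. Let $\psi\in C_c^\infty(U)$. Let $v$ be a second-order stationary random function whose spectral measure $\mu$ is carried by $\Gamma_S$ and has a finite moment of order $2q$. Then there is a random balanced $\alpha$, supported in a fixed compact subset of $A$, such that for every $N$,
$$\mathbb E\|V\alpha-\psi v\|^2_{H^q(\mathcal H)}\le C_{N,\psi}\int\langle\omega\rangle^{-N}d\mu .$$

*Proof.* (a) It suffices to bound the Fourier transform of $\vartheta\mapsto\psi\sigma_\theta(x)$ uniformly in $x\in A$. If no hyperplane of $U$ contains $x$, this function is smooth with uniformly bounded derivatives. Otherwise $t$ is close to $S_{r_0}$, so $\operatorname{dist}(\omega,\mathbb R\bar t)\ge c|\omega|$ for $\omega\notin\Gamma_S$. The function is smooth in directions orthogonal to $\bar t$, and we integrate by parts in these directions.

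(b) Choose the following cutoffs.

- $\chi(t)$ is compactly supported in the open section and equals $1$ on a compact neighborhood $S'$ of $S$. Fix $\delta>0$ with $\operatorname{supp}\chi\times[-3\delta,3\delta]\subset A$.
- $\chi_1\in C_c^\infty(-3\delta,3\delta)$ equals $1$ on $[-2\delta,2\delta]$.
- $\eta(\tau)$ is smooth and even, vanishes near $0$, and equals $1$ for $|\tau|\ge1$.

Let $U=\{|\vartheta|<\delta/4\}$ and $u=J\psi v$. Define
$$\beta(t,z)=(2\pi)^{-d}\chi(t)\int\eta(\tau)|\tau|^{d-1}\hat u(\tau\bar t)e^{i\tau z}d\tau,\qquad\alpha=\partial_z^2\big(\chi_1(z)\beta\big).$$
The substitution $\omega=\tau\bar t$ has $d\omega=|\tau|^{d-1}d\tau\,dt$, so Plancherel's theorem gives $\|\alpha\|\le C\|u\|_{H^q}$. The function $\alpha$ is balanced. By density we may compute with smooth $u$. Integration by parts gives
$$V\alpha(\theta)=\langle s,s_0\rangle^2\,\mathcal R(\chi_1\beta)(\theta).$$

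For $|\vartheta|\le\delta$ the factor $\chi_1$ equals one on the relevant part of the hyperplane. There the same substitution shows that $JV\alpha$ is the image of $u$ under the Fourier multiplier $\chi(\omega_1/\omega_d,\dots,\omega_{d-1}/\omega_d)\,\eta(\omega_d)$.

For hyperplanes outside $\{|\vartheta|<\delta/2\}$, write $\beta=\chi(t)\int k(z-\langle\tilde\vartheta,\bar t\rangle)u(\tilde\vartheta)\,d\tilde\vartheta$, where the distribution $k$ is smooth away from $0$. On such a hyperplane, and for $\tilde\vartheta\in\bar U$, the affine function $z-\langle\tilde\vartheta,\bar t\rangle$ is not identically zero. If it is nonconstant, it serves as a coordinate on all nearby hyperplanes. If it is constant, it stays away from zero on the support of $\chi\chi_1$ for all nearby parameters. In both cases the kernel of $u\mapsto V\alpha$ is smooth in $(\theta,\tilde\vartheta)$.

Combining the two regions,
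$$\|V\alpha-\psi v\|_{H^q}^2\le C_N\int\big(\langle\omega\rangle^{2q}1_{\omega\notin\Gamma_{S'}}+\langle\omega\rangle^{-N}\big)|\hat u|^2d\omega .$$
Finally, $\mathbb E|\hat u(\omega)|^2=\int|\widehat{J\psi}(\omega-\tilde\omega)|^2d\mu(\tilde\omega)$, and $|\omega-\tilde\omega|\ge c(|\omega|+|\tilde\omega|)$ for $\omega\notin\Gamma_{S'}$ and $\tilde\omega\in\Gamma_S$. The rapid decay of $\widehat{J\psi}$ gives the claim. ∎

**Lemma A.9 (Step 1).** $\limsup\mathbb EY_n\le P^\sharp$.

*Proof.* **Relaxation.** For $W>0$ let
$$Y_n^W=\min_{w,\ b\in L^2(M)}\big(n^\gamma L(\mathcal{RN}_w+f_b)+\varepsilon_nn|w|^2+W\|b\|^2\big).$$
Solve this problem with the first $n'=\lfloor(1-\epsilon)n\rfloor$ neurons. The remaining neurons are independent of the optimal $b$, so Lemma A.7 lets them approximate $f_b$. Using $\|u+u'\|^2\le(1+\epsilon)\|u\|^2+(1+\epsilon^{-1})\|u'\|^2$, we obtain
$$\mathbb EY_n\le(1+\epsilon)(n/n')^\gamma\,\mathbb EY^W_{n'}$$
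once $W$ is large in terms of $\epsilon$. It thus suffices to prove $\limsup\mathbb EY_n^W\le P^\sharp$ for each fixed $W$.

**Duality.** By (3),
$$Y_n^W=\max_{\alpha\in L^2(A)}\Big(2\langle\alpha,y\rangle-n^{-\gamma}\|\alpha\|^2-\varepsilon_n^{-1}\|V\alpha\|_n^2-W^{-1}\|V\alpha\|^2_{L^2(M)}\Big).$$
Taking $w=0$ and $f_b=y$ shows that $Y_n^W$ is bounded by a constant. The same bound holds for each quadratic term at the maximizer.

For $r\le-1$ we have $V\alpha=\langle s,\int x\alpha\rangle-r\int\alpha$. The last term therefore bounds these moments of the maximizer. The third term and the law of large numbers show that they tend to zero in probability.

Subtract from the maximizer its projection onto the affine functions in $L^2(A)$. This gives balanced $\alpha_n$, and $u_n=V\alpha_n$, with
$$n^{-\gamma}\|\alpha_n\|^2+\|u_n\|_{L^2}^2\le C,\qquad\mathbb E\|u_n\|_n^2\to0, \tag{4}$$
$$\mathbb EY_n^W\le2\,\mathbb E\langle\alpha_n,y\rangle-n^{-\gamma}\mathbb E\|\alpha_n\|^2+o(1).$$

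Pass to a subsequence realizing the upper limit. We may assume that $\mathbb Eu_n\rightharpoonup\bar u$ in $L^2(\mathcal H)$, and that the measures $(2\pi)^{1-d}n^{-\gamma}\mathbb E\big||D_r|^qu_n\big|^2d\theta$ converge vaguely to a measure $\nu$. We claim that the density $\nu'$ of its absolutely continuous part satisfies
$$\nu'\ge g^\sharp\bar u^2\quad\text{a.e. on }\mathcal H_1. \tag{5}$$
Granting (5), let $a\in L^2(\mathcal H_1)$ represent $y$ on $A$. By Lemma A.1(b),
$$\limsup\mathbb EY_n^W\le\int(2a\bar u-g^\sharp\bar u^2)\le\int a^2/g^\sharp .$$
Lemma A.5 then finishes the proof.

**Proof of (5): localization.** Let $\theta_0$ be a Lebesgue point of $\bar u$ and of $\nu$, with $r_0$ regular. Fix $\kappa<2g(\theta_0)$, a set $S$ as in Lemma A.8(a), and $\chi\in C_c^\infty(Q_1)$ with $0\le\chi\le1$. Take $\delta$ so small that Lemma A.8(a) and the coupling apply on $Q_\delta$.

Put $\ell=(\kappa n)^{1/d}$, $Z=\ell Z_n$ and $Q=Q_{\ell\delta}$. Define
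$$\phi_n(\vartheta)=\chi\big(\vartheta/(\ell\delta)\big)\,u_n(\vartheta/\ell)$$
if the coupling succeeds, and $\phi_n=0$ otherwise.

By (4) and Lemma A.1(a), the measures $\mu_n=(2\pi)^{-d}|Q|^{-1}\mathbb E|\hat\phi_n|^2d\omega$ have bounded masses and bounded moments of order $2q$. A subsequence converges weakly to a measure $\mu$. By Lemma A.8(a), $\mu$ is carried by $\Gamma_S$.

The commutator of $|D_r|^q$ with a smooth cutoff maps $H^{q-1}$ to $L^2$. By interpolation, (4) gives $\|u_n\|^2_{H^{q-1}}=o(n^\gamma)$. Hence
$$(2\pi)^{1-d}\int|\omega_d|^{2q}d\mu\le(1+O(\delta))\,\kappa^{-\gamma}\delta^{-d}\nu(\bar Q_\delta). \tag{6}$$

**Proof of (5): construction of a field.** Put $\Phi_n(\vartheta;Z)=\mathbb E[\phi_n(\vartheta)\mid Z]$ and average over translations:
$$U_n(\vartheta)=|Q|^{-1}\int\Phi_n(\vartheta+z;Z+z)\,dz .$$
Each $U_n$ is a field, and we realize all of them on one copy of $Z$. For $k\in C_c^\infty(\mathbb R^d)$, the function $k*\Phi_n$ is supported in a set of volume $(1+o(1))|Q|$. The Cauchy–Schwarz inequality, stationarity of $Z$ and Jensen's inequality give
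$$\mathbb E|k*U_n(0)|^2\le(1+o(1))\int|\hat k|^2d\mu_n .$$
The same argument bounds the derivatives of $U_n$ up to order $j=\lfloor q\rfloor>d/2$.

A subsequence therefore converges weakly in $L^2(\mathbb P;H^j(Q_1))$ to a field $U$ with $\int|\hat k|^2d\mu_U\le\int|\hat k|^2d\mu$. The functions $\hat k$ are dense in $C_0(\mathbb R^d)$, so $\mu_U\le\mu$. The mean of $U$ is $c_\delta=\delta^{-d}\int\chi(\vartheta/\delta)\bar u\,d\vartheta$.

By stationarity, the coupling and (4),
$$\mathbb E\sum_{p\in Z\cap Q_1}|U_n(p)|\le|Q|^{-1}\,\mathbb E\sum_{p\in Z}|\phi_n(p)|\le\frac{\mathbb E\|u_n\|_n}{\kappa\delta^d}\to0 .$$
The left side is a continuous seminorm on $L^2(\mathbb P;H^j(Q_1))$, hence weakly lower semicontinuous. So $U=0$ on $Z$.

If $c_\delta\ne0$, the field $1-U/c_\delta$ is admissible for $S$. In all cases, $c_\delta^2e(S)$ is at most the left side of (6). Letting $\delta\to0$ gives
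$$\kappa^\gamma e(S)\,\bar u(\theta_0)^2\Big(\int\chi\Big)^2\le\nu'(\theta_0).$$
Now let $\int\chi\uparrow1$, $\kappa\uparrow2g(\theta_0)$ and $S\downarrow S_{r_0}$. This proves (5). ∎

The last two lemmas rest on the following identity. For balanced $\alpha\in L^2(A)$ and any continuous $u$ on $\mathcal H_1$,
$$m_n(u)=\langle\alpha,f_n-y\rangle+\int a_0V\alpha+m_n(u-V\alpha). \tag{7}$$

**Lemma A.10 (Step 2).** The measures $m_n$ are tight in $H^{-q}_{\rm loc}(\mathcal H_1)$.

*Proof.* **A polynomial bound.** With probability $1-O(1/n)$, no $|\xi_k|$ lies in $(1-n^{-2},1)$. On each hyperplane $\theta_k\in\mathcal H_1$ choose a point of norm $\max(|\xi_k|,(1+\rho)/2)$, depending only on $\theta_k$. For large $n$, the ball of radius $n^{-3}$ around this point lies in $A$. With probability $1-O(1/n)$, none of these balls meets a second hyperplane.

On the $k$th ball, $f_n$ is then $\hat w_k\sigma_{\theta_k}$ plus an affine function. Hence $\|f_n\|_{L^2(A)}\ge c|\hat w_k|n^{-3(1+d/2)}$. It follows that the total variation satisfies $|m_n|\le n^{C_1}$ with probability tending to one, for some $C_1=C_1(d)$.

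**Fourier coefficients.** Fix $\theta_0$, a closed ball $S$ in its open section, and $\kappa>2g(\theta_0)$. Take $\psi\in C_c^\infty(U)$ with $U$ small. Let $\Omega_n$ be the event that the coupling succeeds, $|m_n|\le n^{C_1}$ and $n^\gamma L(f_n)\le C_2$. By Step 1, $\liminf\mathbb P(\Omega_n)$ is close to one when $C_2$ is large.

For $\zeta\in\mathbb R^d$ put $\Lambda=C_3(n^{1/d}+|\zeta|)$. Let $v$ be the product field of $\Lambda Z_n$, a process of intensity $\kappa n\Lambda^{-d}\le1$. Set
$$v_\zeta(\vartheta)=e^{-i\langle\zeta,\vartheta\rangle}v(\Lambda\vartheta).$$
For large $C_3$, Lemma A.3 shows that the spectral measure of $v_\zeta$ is carried by $\Gamma_S\cap\{|\omega|\ge c\Lambda\}$. Its mass is bounded, and its moment of order $2q$ is at most $Cn\Lambda^{2q-d}=Cn\Lambda^3$.

Lemmas A.8(b) and A.1(b) provide $\alpha$ with
$$\mathbb E\|\alpha\|^2\le Cn\Lambda^3,\qquad\mathbb E\|V\alpha\|_{L^2}^2\le C,\qquad\mathbb E\sup|V\alpha-\psi v_\zeta|^2\le Cn^{-2C_1}.$$
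On $\Omega_n$ we have $\widehat{\psi m_n}(\zeta)=m_n(\psi v_\zeta)$. So (7) and the total variation bound give
$$\mathbb E\,1_{\Omega_n}|\widehat{\psi m_n}(\zeta)|^2\le C\min\big(1+n^{-3/d}|\zeta|^3,\ n^{2C_1}\big)\le C\langle\zeta\rangle^{3-3\epsilon},$$
where $\epsilon>0$ is chosen with $2C_1\epsilon\le3(1-\epsilon)/d$.

Since $2q=d+3$, it follows that $\mathbb E\,1_{\Omega_n}\|\psi m_n\|^2_{H^{-q+\epsilon}}\le C$. Rellich's theorem and a partition of unity give tightness. ∎

**Lemma A.11 (Step 3).** Almost surely, $m\in L^2_{\rm loc}(\mathcal H_1)$ and $X\ge\int m^2/g^\sharp$.

*Proof.* **One neighborhood.** Fix $\theta_0$, a compact set $S$ with interior points in its open section, and a number $G>(2g(\theta_0))^\gamma e(S)$. Choose $\kappa>2g(\theta_0)$ and an admissible field $v$ with
$$(2\pi)^{1-d}\kappa^\gamma\int|\omega_d|^{2q}d\mu_v<G .$$
Taking the real part, we may assume that $v$ is real. Let $U$ be a small neighborhood of $\theta_0$ and let $\psi\in C_c^\infty(U)$.

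With $\ell=(\kappa n)^{1/d}$, build $v$ from $\ell Z_n$ and put $u_n=\psi\,v(\ell\,\cdot)$. When the coupling succeeds, $m_n(u_n)=m_n(\psi)$. Let $\alpha_n$ be given by Lemma A.8(b).

By ergodicity, $\mu_v(\{0\})=|\mathbb Ev|^2=0$. Dominated convergence and the Riemann–Lebesgue lemma therefore give
$$\mathbb E\|V\alpha_n-u_n\|^2_{H^q}\to0,\qquad\mathbb E\Big|\int a_0u_n\Big|^2\to0 .$$
By (7) and Lemma A.10,
$$m_n(\psi)=\langle\alpha_n,f_n-y\rangle+o_{\mathbb P}(1). \tag{8}$$

Let $v^{(q)}=|D_{\vartheta_d}|^qv$. The expected squared $L^2$ norm of $\ell^{-q}|D_{\vartheta_d}|^qu_n-\psi\,v^{(q)}(\ell\,\cdot)$ equals
$$(2\pi)^{-d}\iint|\hat\psi(\zeta)|^2\big(|\omega_d+\zeta_d/\ell|^q-|\omega_d|^q\big)^2d\zeta\,d\mu_v(\omega),$$
which tends to zero. Apply the ergodic theorem to $|v^{(q)}|^2$ and use Lemma A.1(b). Since $J$ is close to one on $U$,
$$n^{-\gamma}\|\alpha_n\|^2\le G\int\psi^2\,d\theta+o_{\mathbb P}(1). \tag{9}$$

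**Several neighborhoods.** Take finitely many disjoint sets $U_j$ of this kind, with constants $G_j$ and test functions $\psi_j$. Let $\alpha$ be the sum of the corresponding functions $\alpha_n$. The kernel of $|D_r|^{2q}$ is bounded away from the diagonal, so the cross terms in $n^{-\gamma}\|\alpha\|^2$ are $o_{\mathbb P}(1)$.

Combine (8) and (9) with $2\langle\alpha,f_n-y\rangle\le n^\gamma L(f_n)+n^{-\gamma}\|\alpha\|^2$. In the limit,
$$X\ge\sum_j\Big(2m(\psi_j)-G_j\int\psi_j^2\Big)\quad\text{a.s.}$$
By separability this holds for all $\psi_j$ simultaneously. Hence $m\in L^2(U_j)$ and $X\ge\sum_jG_j^{-1}\int_{U_j}m^2$. Every point has such a neighborhood, so $m\in L^2_{\rm loc}$.

If $r_0$ is regular, we can arrange $G\le(1+\epsilon)g^\sharp$ on all sufficiently small balls around $\theta_0$. By Vitali's covering theorem, disjoint balls of this kind exhaust $\mathcal H_1$ up to a null set. Letting $\epsilon\to0$ proves the lemma. ∎

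### A.4. Proof of Theorem 4.3 and Example 5.1

*Proof of Theorem 4.3.* The map $y\mapsto f^\sharp-f^g$ is bounded and linear from $H^q(B)$ to $L^2(B)$. It suffices to show that it is not zero. Suppose that it is.

Call a function on $\mathcal H_1$ *radial* if it depends only on $r$. By Lemma A.1(d), every even $\psi\in C_c^\infty(-1,1)$ equals $\mathcal RF=V(\Delta F)$ for some $F\in C_c^\infty(B)$. So a radial function that represents $0$ on $B$ vanishes.

Let $\mathcal N\subset L^2(\mathcal H_1)$ be the closed space of radial functions that represent $0$ on $A$. By Lemma A.1(c) and (d), it contains $|D_r|^{d+1}\psi$ for every even $\psi\in C_c^\infty(-\rho,\rho)$. Put $\phi=g/g^\sharp$, which is bounded.

Take a radial balanced $\alpha\in C_c^\infty(A)$ and the target $y=f_{gV\alpha}$. Then $a^g=gV\alpha$, because $V\alpha$ is orthogonal to every $b$ with $f_b=0$ on $A$. So $f^\sharp=f^g=y$ on $B$. Both $a^\sharp$ and $2gV\alpha$ are radial and represent this function on $B$, hence they coincide.

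Minimality of $a^\sharp$ gives $\int\phi\,b\,V\alpha=0$ for all $b\in\mathcal N$. Averaging over rotations extends this to all balanced $\alpha\in C_c^\infty(A)$. Thus $\phi\mathcal N\subset\mathcal N$. By polynomial approximation and bounded convergence, $\mathcal N$ is also invariant under multiplication by each indicator $1_{\{\phi<c\}}$.

*Even $d$.* Take $b=|D_r|^{d+1}\psi\in\mathcal N$ with $\psi\ge0$ and $\psi\neq0$. Off the diagonal, the kernel of $|D_r|^{d+1}$ is a nonzero multiple of $|r-r'|^{-d-2}$. So $b$ has no zeros for $|r|\ge\rho$.

By (2), for small $c$ the set $\{\phi<c\}$ has positive measure and lies in $\{|r|>(1+\rho)/2\}$. Then $b'=1_{\{\phi<c\}}b$ is a nonzero element of $\mathcal N$. The function $F_{b'}$ vanishes for $|x|<(1+\rho)/2$ and is affine on $A$, so it vanishes on $B$. This forces $b'=0$, a contradiction.

*Odd $d$.* If $b\in\mathcal N$ is supported in $[-\rho,\rho]$, then for $x\in A$,
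$$0=\Delta F_b(x)=C|x|^{2-d}\int b(r)\,(|x|^2-r^2)^{(d-3)/2}dr .$$
The integral is a polynomial in $|x|^2$ with leading coefficient $\int b$, so $\int b=0$. Apply this to $b=\phi^k\psi^{(d+1)}$. Since $\phi$ is even, every power $\phi^k$ is a.e. a polynomial of degree at most $d$ on $(-\rho,\rho)$. Hence $\phi$ is constant there, contrary to the assumption. ∎

*Proof of Example 5.1.* The function $Y(s)$ represents $0$ on $B$, because $Y$ is even and orthogonal to quadratic polynomials.

Let $\psi\in C_c^\infty(-1,1)$ be even with $\int\psi=0$. Lemma A.1(d) applied to $\psi''$ shows that $Y\psi=V\alpha$ for a balanced $\alpha\in C_c^\infty(B)$. So for every $b$ that represents $0$ on $B$, the integral $\int Y(s)b(s,r)\,ds$ is constant in $r$.

For the penalty $\int a^2(1-r^2)^\beta$, the minimizer is therefore $Y(s)(r^2-c)$, where $c=1/(2\beta+3)$ is the weighted mean of $r^2$. Since $Y$ is orthogonal to affine functions, splitting this density equally between the two orientations produces no affine term. The interpolating IGAM has $\beta=0$. By (1), the homogenized IGAM has $2\beta=(d-1)(d+3)/d$. ∎
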